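# AI-SARAH without Function Values: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linear convergence theorem of Shi, Sadiev, Loizou, Richtárik and Takáč for *Theoretical-AI-SARAH*. The proof telescopes one nonnegative potential and never uses the value of the objective. It needs neither the descent lemma nor the Polyak–Łojasiewicz inequality, and it treats uniform and importance sampling together. It also improves the rate: the term $1/(\mu\mathcal H)$ in the contraction factor, where $\mathcal H$ is the sum of the step-sizes, becomes $1/(2\mu\mathcal H)$.

## 1. Introduction

This paper concerns the minimization of a finite sum,

$$\min_{w\in\mathbb R^d}\Big[P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big].\tag{1}$$

The standard example is empirical risk minimization, with one loss $f_i$ per data point. Each $f_i$ is convex and twice differentiable, since the method we study sets its step-sizes from Hessians. The average $P$ is $\mu$-strongly convex, with minimizer $w^*$.

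*Theoretical-AI-SARAH* (Shi et al., 2021) solves (1) with a stochastic recursive gradient $v_t$ and step-sizes $\eta_t$ fitted to local smoothness constants $L^t$. The main theorem of that paper is Theorem 3.1, proved there as Theorems A.7 and A.11. It states that each outer loop contracts $\mathbb E\|\nabla P\|^2$ by the factor

$$\sigma_m^k=\frac1{\mu\mathcal H}+\frac{\eta_0L^0}{2-\eta_0L^0},\qquad \mathcal H=\sum_{t=0}^m\eta_t,\tag{2}$$

when the parameters are chosen so that $\sigma_m^k<1$.

### 1.1 Main Contributions

We derive this theorem from **a single one-step inequality, obtained by expanding two squares and one inner product**. The complete proof is Appendix A, which relies on no earlier result about *SARAH*. It halves the first term of (2), and the new constant $1/2$ is best possible.

The original argument takes the step-sizes outside expectations. Ours allows each step-size to depend on earlier samples. Section 3 explains how our hypotheses correspond to the published ones.

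### 1.2 Related Work

**Proofs through function values.** Nguyen et al. (2017) introduced *SARAH* and proved (2) for a constant step-size. Their proof has four parts:

1. a descent inequality for $P$, summed over the loop;
2. a variance identity for $\nabla P(w_t)-v_t$, summed over the loop;
3. a bound on $\|v_t-v_{t-1}\|^2$, summed over the loop;
4. the Polyak–Łojasiewicz inequality, to return from function values to gradients.

Shi et al. (2021) follow this plan once for each sampling rule and add a summation by parts for the varying step-sizes. The most compact version we know, by Fareed and Lodhi (2026), has the same four parts and covers constant steps with uniform sampling. We keep the one-step estimates behind parts 2 and 3, which are due to Nguyen et al. Parts 1 and 4 are replaced by an exact identity and a completed square, and only one summation remains.

**Potentials.** Condat and Richtárik (2025) analyze the loopless variant *PAGE* with a Lyapunov function. It contains $\|\nabla P(w_t)-v_t\|^2$ and $\|v_t\|^2$ in the same ratio as the first term of our potential. It also contains the objective gap, and so needs parts 1 and 4. Weights that decrease to zero over a loop are familiar from the analysis of *SVRG* (Reddi et al., 2016).

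**Arguments without function values.** Beznosikov and Gasnikov (2022) study *SARAH* for cocoercive operators. They obtain the decay of $\mathbb E\|v_t\|^2$ from strong monotonicity of the average, as we do. They then bound the last iterate using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. This doubles the second term of (2), so it does not give the theorem.

**The bias term.** The product $\langle w_t-w^*,\nabla P(w_t)-v_t\rangle$ and a recursion for it appear in Driggs et al. (2019), who treat it as an error and bound it by Young's inequality. To our knowledge, the new step here is to put this product into the potential in place of the objective gap.

## 2. Motivation

Write $e_t=\nabla P(w_t)-v_t$. The theorem asks for a bound on the expected sum of

$$\eta_t\|\nabla P(w_t)\|^2=\eta_t\|e_t\|^2+\eta_t\|v_t\|^2+2\langle\eta_tv_t,e_t\rangle .$$

The two squares are easy to handle, because the error stays small in mean square and the direction $v_t$ decays. The difficulty is the cross term, where Young's inequality loses the constant.

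However, $\eta_tv_t=w_t-w_{t+1}$, and $e_t$ is a martingale. Hence

$$\mathbb E\langle\eta_tv_t,e_t\rangle=\mathbb E\langle w_t-w^*,e_t\rangle-\mathbb E\langle w_{t+1}-w^*,e_{t+1}\rangle .$$

**The cross term telescopes exactly**, so there is no need to track $P(w_t)$.

## 3. Theoretical Analysis

We state the algorithm and the results here and give the proofs in Appendix A.

> **Algorithm 1** *Theoretical-AI-SARAH* (Shi et al., 2021)
>
> Given $\tilde w_0$ and $m$, repeat for $k=1,2,\dots$
>
> 1. Set $w_0=\tilde w_{k-1}$ and $v_0=\nabla P(w_0)$.
> 2. For $t=0,\dots,m$:
>    - compute $L_i^t$, $p_i^t$, $L^t$ and $\eta_t\ge0$ from the history;
>    - set $w_{t+1}=w_t-\eta_tv_t$;
>    - draw $i$ with probability $p_i^t$ and set $v_{t+1}=v_t+\frac{1}{np_i^t}\big(\nabla f_i(w_{t+1})-\nabla f_i(w_t)\big)$.
> 3. Set $\tilde w_k=w_t$, where $t\in\{0,\dots,m\}$ is drawn with probability $\eta_t/\sum_{j=0}^m\eta_j$.

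The pair $(w_{m+1},v_{m+1})$ is needed only for the analysis. *Uniform sampling* takes $p_i^t=1/n$ and $L^t=\max_iL_i^t$. *Importance sampling* takes $p_i^t=L_i^t/\sum_jL_j^t$ and $L^t=\frac1n\sum_jL_j^t$. In both cases

$$L_i^t\le np_i^tL^t.\tag{3}$$

**Assumption 3.1.** For all $i$ and $t$, we have $\|\nabla^2f_i(w)\|\le L_i^t$ on the line segment from $w_t$ to $w_{t+1}$.

**Theorem 3.2.** *Let $P$ be $\mu$-strongly convex, let each $f_i$ be convex, and let Assumption 3.1 hold. Suppose that the step-sizes of outer loop $l$ satisfy*

$$\eta_tL^t\le c_l\quad(0\le t\le m),\qquad \sum_{t=0}^m\eta_t=\mathcal H_l,$$

*for numbers $c_l\in(0,2)$ and $\mathcal H_l>0$. Then, for either sampling rule and every $k\ge1$,*

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\le\prod_{l=1}^k\Big(\frac1{2\mu\mathcal H_l}+\frac{c_l}{2-c_l}\Big)\,\|\nabla P(\tilde w_0)\|^2 .$$

The rule analyzed by Shi et al. is $\eta_t=\min\{1/L^t,\ \eta_{t-1}L^{t-1}/L^t\}$, which gives $\eta_tL^t\le\eta_0L^0$. **Taking $c_l=\eta_0L^0$ makes each factor smaller than $\sigma_m^l$, which proves their theorem.** Three points in the published statement need interpretation.

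- **The first step.** Their pseudocode sets $\eta_0=1/L^0$, for which $\sigma_m^k<1$ is impossible. Since their theorem asks for $\eta$ to be selected, we leave $\eta_0$ free. The printed choice is the case $c_l=1$.

- **The factor is a number.** Their inequality has $\sigma_m^l$ outside the expectation, and their proof treats $\mathcal H$ and every $\eta_t$ as constants. We need this only for $c_l$ and $\mathcal H_l$. If the total step-size varies from path to path, then (2) is a random variable, and we do not claim it as a contraction factor. Proposition B.1 proves linear convergence in that case, with a different constant.

- **The segment.** They define $L_i^t$ as the maximum of $\|\nabla^2f_i\|$ on $\Delta_i^t=\{w_t-\eta v_t:0\le\eta\le1/L_i^t\}$. For uniform sampling with $\eta_t\le1/L^t$, this implies Assumption 3.1. For importance sampling the step can leave $\Delta_i^t$, and their Lemmas A.5 and A.6 use smoothness along the whole step, as we do. Example B.2 shows that the theorem is false otherwise.

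**Corollary 3.3.** *Suppose that $\|\nabla^2f_i\|\le L$ everywhere, and let $0<\alpha<2/L$. Then each outer loop of classical SARAH with step-size $\alpha$ multiplies $\mathbb E\|\nabla P\|^2$ by at most*

$$\frac1{2\mu\alpha(m+1)}+\frac{\alpha L}{2-\alpha L}.$$

*The same factor holds for Algorithm 1 under Assumption 3.1, with local constants $L_i^t\le L$ and the adaptive steps*

$$\eta_t=\min\Big\{\frac{\alpha L}{L^t},\ \alpha(m+1)-\sum_{j<t}\eta_j\Big\}.$$

The adaptive loop can stop as soon as its steps add up to $\alpha(m+1)$. Smaller local constants therefore give the same guarantee in fewer iterations.

**Remark 3.4.** The constant $1/2$ cannot be lowered. Take $n=d=1$, $P(w)=\mu w^2/2$ and $\eta_t=\mathcal H/(m+1)$. As $m\to\infty$, we have $c=\mu\mathcal H/(m+1)\to0$, and the true factor tends to $(1-e^{-2\mu\mathcal H})/(2\mu\mathcal H)$. Now take $\mu\mathcal H$ large.

## 4. Conclusion

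The convergence of *Theoretical-AI-SARAH* follows from one potential that is quadratic in the displacement $w_t-w^*$, the direction $v_t$ and the error $e_t$. Treating the cross term exactly removes function values from the proof and sharpens the rate. The argument does use strong convexity itself, as the theorem assumes, whereas the classical route also works under the Polyak–Łojasiewicz condition.

## References

Beznosikov, A. and Gasnikov, A. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. arXiv:2210.05994, 2022.

Condat, L. and Richtárik, P. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.

Driggs, D., Liang, J., and Schönlieb, C.-B. On biased stochastic gradient estimation. arXiv:1906.01133, 2019.

Fareed, K. and Lodhi, A. Variance reduction note 9: The convergence of SARAH. arXiv:2612.12691, 2026.

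Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

Reddi, S. J., Hefny, A., Sra, S., Póczos, B., and Smola, A. Stochastic variance reduction for nonconvex optimization. In *ICML*, 2016.

Shi, Z., Sadiev, A., Loizou, N., Richtárik, P., and Takáč, M. AI-SARAH: Adaptive and implicit stochastic recursive gradient methods. arXiv:2102.09700, 2021; *Transactions on Machine Learning Research*, 2023. Numbering refers to the arXiv text.

## Appendix A. Technical Results and Proofs

Fix an outer loop, condition on everything before it, and drop the index $l$. Put

$$\rho=\frac c{2-c},\qquad x_t=w_t-w^*,\qquad e_t=\nabla P(w_t)-v_t,\qquad R_t=\mathcal H-\sum_{j<t}\eta_j\ge0 .$$

Let $\mathbb E_t$ denote expectation given the history just before the draw that produces $v_{t+1}$. This history determines $\eta_t$, $x_{t+1}$ and $R_{t+1}$. The potential is

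$$\Psi_t=R_t\big(\|e_t\|^2+\rho\|v_t\|^2\big)+2\langle x_t,e_t\rangle+\frac{\|v_t\|^2}{2\mu}.$$

**Lemma A.1.** *The potential is nonnegative, and for $0\le t\le m$,*

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta_t\|\nabla P(w_t)\|^2 .$$

*Proof.* Strong convexity gives $\langle x_t,\nabla P(w_t)\rangle\ge\mu\|x_t\|^2$, so

$$\Psi_t\ge2\mu\|x_t\|^2-2\langle x_t,v_t\rangle+\frac{\|v_t\|^2}{2\mu}=\frac{\|2\mu x_t-v_t\|^2}{2\mu}\ge0 .$$

For the sampled index $i$, let

$$B=\frac{\eta_t}{np_i^t}\int_0^1\nabla^2f_i(w_t-s\eta_tv_t)\,ds,\qquad \bar B=\mathbb E_tB=\eta_t\int_0^1\nabla^2P(w_t-s\eta_tv_t)\,ds .$$

(An index with $p_i^t=0$ has $L_i^t=0$ and contributes nothing to the last integral.) The fundamental theorem of calculus gives

$$v_{t+1}=v_t-Bv_t,\qquad e_{t+1}=e_t+(B-\bar B)v_t .$$

By convexity, Assumption 3.1 and (3), we have $0\preceq B\preceq cI$, so $B^2\preceq cB$. Thus $a=\langle v_t,\bar Bv_t\rangle$ satisfies $\mathbb E_t\|Bv_t\|^2\le ca$. Strong convexity gives $a\ge\mu\eta_t\|v_t\|^2$. Since $(B-\bar B)v_t$ has mean zero, and a variance is at most a second moment,

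$$\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2-(2-c)a,\tag{4}$$

$$\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2+ca,\tag{5}$$

$$\mathbb E_t\langle x_{t+1},e_{t+1}\rangle=\langle x_t,e_t\rangle-\eta_t\langle v_t,e_t\rangle.\tag{6}$$

Insert these into $\mathbb E_t\Psi_{t+1}$. In the bracket multiplied by $R_{t+1}=R_t-\eta_t\ge0$, the terms in $a$ cancel because $\rho(2-c)=c$. This leaves

$$\begin{aligned}\Psi_t-\mathbb E_t\Psi_{t+1}&\ge\eta_t\big(\|e_t\|^2+\rho\|v_t\|^2\big)+2\eta_t\langle v_t,e_t\rangle+\frac{(2-c)a}{2\mu}\\&\ge\eta_t\Big(\|e_t\|^2+2\langle v_t,e_t\rangle+\big(1+\rho-\tfrac c2\big)\|v_t\|^2\Big)\\&\ge\eta_t\|e_t+v_t\|^2,\end{aligned}$$

where the last line uses $\rho\ge c/2$. ∎

*Proof of Theorem 3.2.* Sum Lemma A.1 over $t$. Since $\Psi_{m+1}\ge0$ and $e_0=0$,

$$\mathbb E\|\nabla P(\tilde w_l)\|^2=\frac1{\mathcal H}\,\mathbb E\sum_{t=0}^m\eta_t\|\nabla P(w_t)\|^2\le\frac{\Psi_0}{\mathcal H}=\Big(\frac1{2\mu\mathcal H}+\rho\Big)\|\nabla P(\tilde w_{l-1})\|^2 .$$

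Take full expectations and iterate over $l=1,\dots,k$. ∎

*Proof of Corollary 3.3.* Apply the theorem with $c=\alpha L$ and $\mathcal H=\alpha(m+1)$. For classical *SARAH*, take $L_i^t=L$. Each adaptive step either is at least $\alpha$ or uses up what remains of $\mathcal H$, so these steps sum to $\mathcal H$ on every path. ∎

## Appendix B. Extended Details on the Hypotheses

Nothing in this appendix is used in the proof of Theorem 3.2.

### B.1 A Random Total Step-Size

**Proposition B.1.** *In Theorem 3.2, replace the condition on the total step-size of a loop by $\sum_t\eta_t\ge h$ on every path, for a number $h>0$. The conclusion then holds with the factor*

$$\Big(\sqrt\rho+\frac{1+\rho}{\sqrt{2\mu h}}\Big)^2,\qquad\rho=\frac c{2-c},$$

*for that loop.*

The factor tends to $\rho$ as $h\to\infty$. Long loops therefore contract for every $c<1$, the same range as in (2).

*Proof.* Inequalities (4) and (5) do not involve $\mathcal H$. They show that $\|e_t\|^2+\rho\|v_t\|^2$ is a supermartingale. Since $e_t$ is a martingale,

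$$\mathbb E_t\|e_m-e_t\|^2=\mathbb E_t\|e_m\|^2-\|e_t\|^2\le\rho\|v_t\|^2 .$$

In particular, $\mathbb E\|e_m\|^2\le\rho\|v_0\|^2$. Also, $u_t=v_t-(e_m-e_t)$ satisfies $\mathbb E_t\|u_t\|^2\le(1+\rho)\|v_t\|^2$. Summing (4) with $a\ge\mu\eta_t\|v_t\|^2$ gives

$$\mathbb E\sum_{t=0}^m\eta_t\|v_t\|^2\le\frac{\|v_0\|^2}{(2-c)\mu}=\frac{1+\rho}{2\mu}\|v_0\|^2 .$$

If $\tau$ is the output index, it follows that

$$\mathbb E\|u_\tau\|^2\le\frac1h\,\mathbb E\sum_{t=0}^m\eta_t\|u_t\|^2\le\frac{(1+\rho)^2}{2\mu h}\|v_0\|^2 .$$

Apply the triangle inequality in $L^2$ to $\nabla P(w_\tau)=e_m+u_\tau$. ∎

### B.2 Smoothness Must Cover the Step

**Example B.2.** Let $d=1$ and $K\ge6$. Choose $P$ with $P'(3/2)=3/2$ and with $P''$ continuous, nonincreasing, equal to $K$ on $(-\infty,5/4]$ and equal to $1$ on $[3/2,\infty)$. Then $\mu=1$. Let $n=4$, $f_1=4P$ and $f_2=f_3=f_4=0$.

Run importance sampling with $L_i^t$ defined on $\Delta_i^t$, taking $\eta_t=1/(2L^t)$, $m=3$ and $w_0=8$. The index $1$ is always drawn, so $v_t=P'(w_t)$.

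At $w_t=8,4,2$, the segment $\Delta_1^t=[3w_t/4,\,w_t]$ lies in $[3/2,\infty)$. There $L_1^t=4$, $L^t=1$ and $\eta_t=1/2$. At $w_3=1$ we have $L^3=K$, $\eta_3=1/(2K)$ and $P'(1)\le3/2-K/4$.

Thus $3/2<\mathcal H<2$, and the factor (2) is less than $2/3+1/3=1$. Yet $|P'(w_0)|^2=64$, while

$$\mathbb E|P'(\tilde w_1)|^2\ge\frac1{4K}\Big(\frac K4-\frac32\Big)^2\longrightarrow\infty\qquad(K\to\infty).$$

So under importance sampling, smoothness on $\Delta_i^t$ alone cannot replace Assumption 3.1.
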